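\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\newcommand\convp{\stackrel{P}{\rightarrow}}
\newcommand\bx{\mathbf{x}}
\newcommand\bX{\mathbf{X}}
\newcommand\cG{\mathcal{G}}
\newcommand\eps{\varepsilon}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}
\begin{center}
{\large\sc How many lags does extreme conditional value-at-risk need?}\\[.15in]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} Nonparametric estimators of conditional value-at-risk (CVaR) condition on $p$ lagged returns, whereas GARCH volatility depends on the entire past. We determine what this truncation does to extreme quantiles, for GARCH processes of any order. If returns have tail index $\kappa$ and innovations have tail index $\nu\le\infty$, then the return given $p$ lags has tail index $\min\{\nu,\kappa+p\}$. Thus a Gaussian GARCH process is conditionally heavy tailed for every $p$. When $\kappa+p\le\nu$, extreme CVaR depends on the lags only through their joint density. The two-stage location-scale estimator is then inconsistent in standard cases, and we give a consistent replacement. We also let $p\to\infty$ as the level $a\to1$. Put $L=-\log(1-a)$ and let $\theta$ be the decay rate of the ARCH weights. For Gaussian and other Weibull-type innovations, the $p$-lag CVaR equals the full-information CVaR subject to an explicit nonrandom floor. The floor stops binding at $p\sim2\sqrt{L/\log(1/\theta)}$, a threshold that we locate to within a bounded number of lags. The location-scale approximation needs $p\sim2L/\log L$ lags, whatever the parameters. With fewer, it overstates CVaR by an unbounded factor, although its unconditional coverage is exact.\\[.1in]
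\noindent{\bf Keywords and phrases.} conditional value-at-risk, conditional tail index, GARCH, lag selection, nonparametric location-scale models, proportional tails.\\[.1in]
\noindent{\bf JEL classifications.} C14, C22, C58.\\[.1in]
\noindent{\bf AMS-MS classifications.} Primary: 62G32, 60G70, 62M10.

\section{Introduction}
Conditional value-at-risk (CVaR) and conditional expected shortfall (CES) are defined relative to an information set. Let $Y_t$ be the loss on an asset in period $t$ and let $\bX_t=(Y_{t-p},\dots,Y_{t-1})$. For $a\in(0,1)$, the $p$-lag CVaR $q_p(a|\bx)$ is the $a$-quantile of $Y_t$ given $\bX_t=\bx$, and the $p$-lag CES is $E_p(a|\bx)=E(Y_t|Y_t>q_p(a|\bx),\bX_t=\bx)$. Martins-Filho, Yao and Torero (2018), henceforth MYT, estimate both as $a\to1$ in the model
\begin{equation}\label{ls}
Y_t=m(\bX_t)+h^{1/2}(\bX_t)e_t,
\end{equation}
where $m$ and $h$ are unknown functions and the $e_t$ are independent and identically distributed (IID). Following McNeil and Frey (2000), they estimate location and scale first and then fit a generalized Pareto distribution (GPD) to the largest standardized residuals.

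The curse of dimensionality keeps $p$ small, and MYT take $p=1$ in their simulations and their application. But in the most common model for returns, the GARCH model, volatility is not a function of finitely many lags. MYT examine this by adding a GARCH term to their simulation design, and they find little change. In this paper we ask what $q_p(a|\bx)$ is, for $a$ near one, when returns follow a GARCH process. We also ask whether the two-stage procedure recovers it, and how large $p$ must be for the omitted past not to matter.

Three literatures border on these questions. The first studies tail estimation from residuals under a correctly specified filter; see MYT, Hill (2015) and Girard et al.\ (2021). Jalal and Rockinger (2008) study misspecified filters by simulation, and Sun and Zhou (2014) show that residuals from a fitted, nearly integrated GARCH model can mislead about the innovation tail. The second treats the conditional distribution nonparametrically and takes its tail behavior as an assumption; see Daouia et al.\ (2023) and Bladt et al.\ (2025), and, for proportional tails, Einmahl et al.\ (2016) and Bobbia et al.\ (2020). The third, which is closest to our work, builds on Kesten (1973) and Goldie (1991) to show that GARCH processes are jointly regularly varying with some index $\kappa$; see Mikosch and St\u aric\u a (2000), Basrak et al.\ (2002), Ehlert et al.\ (2015) and Laurini et al.\ (2019). That theory describes events of probability of order $y^{-\kappa}$. A loss above $y$ that follows $p$ moderate returns has probability $o(y^{-\kappa})$, so its order is left undetermined. We know of no earlier result on the tail of a GARCH return given finitely many lags.

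We obtain results of three kinds: a) for fixed $p$, the exact conditional tail, whose index rises by one with each lag until it reaches the index of the innovations; b) the limit of the ratio of the two-stage estimator to $q_p(a|\bx)$, and a consistent alternative for the case where the omitted past dominates the tail; c) for $p\to\infty$, sharp thresholds for the number of lags needed by the $p$-lag CVaR and by its location-scale approximation. The mechanism behind a) is that each observation multiplies the posterior density of a large scale $\sigma$ by $1/\sigma$. It is familiar from the multivariate Student-t distribution, where each conditioning variable adds a degree of freedom, a fact used in the autoregressions of Spanos (1994). The results in c) depend in addition on the decay of the unobserved scale across the window, and they require estimates that are uniform in $p$.

Section 2 gives the model, the assumptions and the estimators. Section 3 states the theorems. Section 4 evaluates them in examples, and Section 5 concludes. All lemmas and proofs are in the Appendix.

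\section{Finite-lag CVaR and its estimation}
We write the GARCH process in ARCH($\infty$) form,
\begin{equation}\label{garch}
Y_t=\sigma_t\eps_t,\qquad \sigma_t^2=\omega+\sum_{i\ge1}c_iY_{t-i}^2 .
\end{equation}
The innovations have distribution function $F$, survival function $\bar F$ and quantile function $q$.

\medskip\noindent{\bf Assumption A1}: 1) The $\eps_t$ are IID with mean zero, variance one and a bounded, continuous, positive density $f$; 2) $\sigma_t$ is a fixed measurable function of $(\eps_{t-1},\eps_{t-2},\dots)$; 3) $\omega>0$, all $c_i>0$, and $c_i=c\,\theta^i(1+O(\varrho^i))$ for some $c>0$ and $\theta,\varrho\in(0,1)$.

\medskip
By stationarity we may take $t=p$. We put $\bX=(Y_0,\dots,Y_{p-1})$, $\bx=(x_0,\dots,x_{p-1})$ and $\eps=\eps_p$. For $0\le j\le p$ the conditional variance splits into an observed and a hidden part, $\sigma_j^2=v_j(\bX)+S_j$, where
$$
v_j(\bx)=\omega+\sum_{i=1}^jc_ix_{j-i}^2,\qquad S_j=\sum_{i\ge1}c_{i+j}Y_{-i}^2 .
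$$
Let $U=(c\sum_{i\ge1}\theta^iY_{-i}^2)^{1/2}$ and define $D_j$ by $S_j=\theta^jD_jU^2$.

\medskip\noindent{\bf Assumption A2}: As $u\to\infty$: 1) $P(U>u)\sim c_Uu^{-\kappa}$ for some $c_U>0$ and $\kappa>2$; 2) for each $p$, the distribution of $(D_0,\dots,D_p)$ given $U>u$ converges to that of a vector $(\Delta_0,\dots,\Delta_p)$.

\medskip
We consider two classes of innovations. The first has the Pareto-type tails assumed by MYT. The second contains the Gaussian, Laplace and generalized error distributions.

\medskip\noindent{\bf Assumption FR}: $\bar F(y)\sim c_Fy^{-\nu}$ and $F(-y)=O(y^{-\nu})$ as $y\to\infty$, for some $c_F>0$ and $\nu>2$.

\medskip\noindent{\bf Assumption WB}: For some $\tau>0$, $-|z|^{-\tau}\log f(z)\to c_\pm\in(0,\infty)$ as $z\to\pm\infty$. In this case we put $\nu=\infty$.

\medskip\noindent{\bf Remarks on A1 and A2:} 1. Consider the GARCH(1,1) model $\sigma_t^2=\alpha_0+\alpha Y_{t-1}^2+\beta\sigma_{t-1}^2$ with positive coefficients and $\alpha+\beta<1$, with innovations satisfying A1 1) and either FR or WB. Then $\theta=\beta$, $U^2=\sigma_0^2-\omega$ and $D_j=1$. Assumption A2 is the Kesten--Goldie theorem, and $\kappa$ is the positive root of $E(\alpha\eps^2+\beta)^{\kappa/2}=1$.

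\noindent2. With the same innovations, the assumptions hold for a GARCH model of any order with positive coefficients, finite variance and at least one lagged $\sigma^2$. Indeed, $\sum c_iz^i=\alpha(z)/(1-\beta(z))$ for the two lag polynomials, and the positive root $1/\theta$ of $\beta(z)=1$ is simple and strictly smallest in modulus. This gives A1 3). The state vector of squared returns and variances is multivariate regularly varying, and the tail of $\sigma_0$ is asymptotic to a multiple of $u^{-\kappa}$ (Basrak et al.\ 2002, Theorem 3.1; see Boman and Lindskog 2009 for integer indices). Each $S_j$ is an affine function of this vector, and so is $U^2=\lim_j\theta^{-j}S_j$. Since $U^2/S_0$ is bounded away from zero and infinity, A2 follows. Such processes are also strong mixing at a geometric rate (Basrak et al.\ 2002).

\medskip
Put $\sigma_j^2(\bx)=v_j(\bx)+S_j$. Given the innovations before time $0$, the vector $\bX$ has density
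$$
\Lambda(\bx)=\prod_{j=0}^{p-1}\frac1{\sigma_j(\bx)}f\left(\frac{x_j}{\sigma_j(\bx)}\right).
$$
Its unconditional density $f_p(\bx)=E\Lambda(\bx)$ is positive and continuous. For $Z$ a function of $\eps$ and of the innovations before time $0$, let $E_\bx Z=E(\Lambda(\bx)Z)/f_p(\bx)$, and let $P_\bx$ be the corresponding probability. By Bayes' rule, the distribution of $Y_p$ given $\bX=\bx$ is that of $\sigma_p(\bx)\eps$ under $P_\bx$. We always use this version.

The conditional mean is zero and the conditional variance is $h_p(\bx)=v_p(\bx)+E_\bx S_p$. Let $e=Y_p/h_p^{1/2}(\bX)$ be the population residual in \eqref{ls}, and let $q_e$ be its quantile function, which depends on $p$. We compare the full-information CVaR $\sigma_pq(a)$, the $p$-lag CVaR $q_p(a|\bx)$, and the location-scale approximation
$$
\bar q_p(a|\bx)=h_p^{1/2}(\bx)\,q_e(a).
$$
The last is what the two-stage method would deliver if $m$, $h$ and the residual distribution were known.

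We now define two estimators from a sample $\{(Y_t,\bX_t)\}_{t=1}^n$. The \emph{tail fit} of $n$ numbers is the triple $(\tilde q,\tilde\sigma,\tilde k)$, where $\tilde q$ is the $(N+1)$-th largest number and $(\tilde\sigma,\tilde k)$ is a local maximizer of the likelihood of the $N$ excesses over $\tilde q$ under the GPD density $\sigma^{-1}(1-kz/\sigma)^{1/k-1}$. Fix a compact $\cG\subset\mathbb R^p$ with Lebesgue measure $|\cG|>0$, and let $n_\cG$ be the number of $\bX_t$ in $\cG$. Write $\chi$ for an indicator. Given first stage estimators $\hat m$ and $\hat h$, take the tail fit of $\chi\{\bX_t\in\cG\}(Y_t-\hat m(\bX_t))/\hat h^{1/2}(\bX_t)$ and put
$$
\hat q(a)=\tilde q+\frac{\tilde\sigma}{\tilde k}\left(1-\left(\frac{n_\cG(1-a)}N\right)^{\tilde k}\right),
$$
$$
\hat q(a|\bx)=\hat m(\bx)+\hat h^{1/2}(\bx)\hat q(a),\qquad
\hat E(a|\bx)=\hat m(\bx)+\hat h^{1/2}(\bx)\frac{\hat q(a)}{1+\tilde k}.
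$$
These are the estimators of MYT, except that the threshold is not smoothed and residuals are taken only from a set on which the first stage is uniformly consistent.

The second estimator needs no regression. Let $(\check q,\check\sigma,\check k)$ be the tail fit of $\chi\{\bX_t\in\cG\}Y_t$, let $\hat f$ estimate $f_p$, and put
\begin{equation}\label{new}
\check q(a|\bx)=\check q\left(\frac{n(1-a)\,|\cG|\,\hat f(\bx)}N\right)^{\check k},\qquad
\check E(a|\bx)=\frac{\check q(a|\bx)}{1+\check k}.
\end{equation}

\section{Asymptotic characterization of finite-lag CVaR}
Throughout, we write
$$
\gamma=\kappa+p,\qquad \zeta=\min\{\nu,\gamma\},\qquad \Theta_p=\theta^{p(p+1+2\kappa)/4},\qquad \mu_r=(E\eps_+^r)^{1/r}.
$$
The relation $\asymp$ means that a ratio is bounded away from zero and infinity, and $\asymp_P$ means that its logarithm is bounded in probability.

\subsection{The conditional tail for fixed $p$}
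Define
$$
K_p=\frac\kappa\gamma\,c_U\,f(0)^p\,\Theta_p\,E\Big(\Delta_p^{\gamma/2}\prod_{j<p}\Delta_j^{-1/2}\Big).
$$
For GARCH(1,1) the expectation equals one.

\begin{thm}\label{t1}
Assume A1, A2 and either FR or WB, and fix $p\ge1$. For every $\bx$, as $y\to\infty$,
$$
P(Y_p>y|\bX=\bx)\sim A(\bx)\,\ell(y)\,y^{-\zeta},
$$
where

\noindent a) if $\kappa+p<\nu$, then $\ell=1$ and $A(\bx)=K_p\,\mu_\gamma^\gamma/f_p(\bx)$;

\noindent b) if $\kappa+p=\nu$, then $\ell=\log$ and $A(\bx)=\nu c_FK_p/f_p(\bx)$;

\noindent c) if $\kappa+p>\nu$, then $\ell=1$ and $A(\bx)=c_FE_\bx\sigma_p^\nu(\bx)$.

\noindent Moreover, for every Borel set $B\subseteq\mathbb R^p$ of positive measure,
\begin{equation}\label{res}
P(e>y,\bX\in B)\sim\ell(y)\,y^{-\zeta}\int_BA\,h_p^{-\zeta/2}f_p\,d\bx ,
\end{equation}
and the integral is finite. If $B$ is bounded, \eqref{res} also holds with $Y_p$ in place of $e$ and $1$ in place of $h_p$.
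\end{thm}

\noindent{\bf Remarks:} 1. The conditional tails are proportional, and by Karamata's theorem $E_p(a|\bx)/q_p(a|\bx)\to\zeta/(\zeta-1)$. In cases a) and b),
$$
\lim_{a\to1}\frac{q_p(a|\bx)}{q_p(a|\bx')}=\left(\frac{f_p(\bx')}{f_p(\bx)}\right)^{1/(\kappa+p)} .
$$
Extreme CVaR therefore ranks histories by how rare they are. Equivalently, given a very large loss and $\bX\in\cG$, the lags are asymptotically uniform on $\cG$.

\noindent2. By \eqref{res}, the residual has a Pareto-type tail even when the innovations are Gaussian and $h_p$ is known. Heavy tailed finite-lag residuals thus do not imply heavy tailed innovations.

\noindent3. A moment version requires neither A2 nor geometric weights. Suppose that A1 1) and 2) hold, $\omega>0$ and $c_{i+1}\asymp c_i>0$. For fixed $\bx$ we then have $\sigma_j(\bx)\asymp\sigma_0$ and $\Lambda(\bx)\asymp\sigma_0^{-p}$. Hence $E(|Y_p|^r|\bX=\bx)$ is finite if and only if $E|\eps|^r$ and $E\sigma_0^{r-p}$ are.

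\subsection{Limits of the estimators}
Define the distortion
$$
R(\bx)=\left(\frac{h_p^{\zeta/2}(\bx)}{A(\bx)}\,E\Big(\frac{A(\bX)}{h_p^{\zeta/2}(\bX)}\Big|\bX\in\cG\Big)\right)^{1/\zeta}.
$$

\begin{thm}\label{t2}
Assume the conditions of Theorem \ref{t1} and that $\{Y_t\}$ is strong mixing at a geometric rate. Let $N/n\to0$, $N/\log n\to\infty$ and $n(1-a)\asymp N$. Suppose that $\sup_\cG(|\hat m|+|\hat h-h_p|)\convp0$ and $\hat f(\bx)\convp f_p(\bx)$. With probability approaching one the tail fits exist, and they can be chosen so that, for $\bx\in\cG$:

\noindent a) $\tilde k\convp-1/\zeta$, $\ \hat q(a|\bx)/q_p(a|\bx)\convp R(\bx)$ and $\hat E(a|\bx)/E_p(a|\bx)\convp R(\bx)$.

\noindent b) If $\kappa+p\le\nu$, then $\check q(a|\bx)/q_p(a|\bx)\convp1$ and $\check E(a|\bx)/E_p(a|\bx)\convp1$.

\noindent c) If the innovations are Gaussian, then $R(\bx)\ne1$ for almost every $\bx$. The same holds for GARCH(1,1) with standardized Student-t innovations with $\nu\notin(\kappa+p-1,\kappa+p)$ degrees of freedom.
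\end{thm}

\noindent{\bf Remark:} The condition on $\nu$ in part c) excludes at most one value of $p$. Since $E(R^{-\zeta}(\bX)|\bX\in\cG)=1$, in the cases of part c) the two-stage estimator understates risk on a set of positive probability and overstates it on another. This does not conflict with the theorems of MYT, which assume that $e_t$ is independent of $\bX_t$.

\subsection{A growing number of lags}
In this subsection limits are taken along arbitrary sequences with $p\to\infty$ and $a\to1$. With Pareto-type innovations the relative speed does not matter.

\begin{thm}\label{t3}
Assume A1, A2 and FR. Then $q_p(a|\bX)/(\sigma_pq(a))\convp1$ and $\bar q_p(a|\bX)/(\sigma_pq(a))\convp1$.
\end{thm}

With lighter tails it does. Put $L=-\log(1-a)$ and $\lambda=\log(1/\theta)$, and let $H=E\log\sigma_0-E\log f(\eps)$ be the entropy rate of the returns. Define
$$
Q_p(a)=f(0)\,e^{H}\,\theta^{(\gamma+1)/4}\,\mu_\gamma\,(1-a)^{-1/\gamma},\qquad
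p^*(a)=2\sqrt{\frac L\lambda}-\frac{\log L}{\tau\lambda}.
$$

\begin{thm}\label{t4}
Assume A1, A2 and WB. Then

\noindent a) $\displaystyle\frac{q_p(a|\bX)}{\max\{\sigma_pq(a),\,Q_p(a)\}}\convp1$ and $\displaystyle\frac{E_p(a|\bX)}{q_p(a|\bX)}\convp1$.

\noindent b) There is a constant $C$ such that $q_p(a|\bX)/(\sigma_pq(a))\convp1$ if $p\ge p^*(a)+C$. If instead $p-p^*(a)\to-\infty$, this ratio diverges in probability and $q_p(a|\bX)/Q_p(a)\convp1$.
\end{thm}

\noindent{\bf Remark:} Below the threshold, CVaR to first order does not react to the observed returns. It is determined by the possibility that volatility was very high when the window opened and that all $p$ innovations were small enough to conceal this. The floor does not involve the constant $c_U$. For Gaussian innovations it is
$$
Q_p(a)\sim\exp(E\log\sigma_0)\,\sqrt p\;\theta^{(\kappa+p+1)/4}\,(1-a)^{-1/(\kappa+p)} .
$$

Once $p$ exceeds $p^*(a)$, one might expect $\bar q_p$ to be accurate as well, because $h_p(\bX)/\sigma_p^2\convp1$. The next theorem shows that it needs nearly the square of that number of lags.

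\begin{thm}\label{t5}
Assume A1, A2 and WB. Fix $\delta\in(0,1)$ and let $\mathcal R=\bar q_p(a|\bX)/q_p(a|\bX)$.

\noindent a) If $p\le p^*(a)$, then $\mathcal R\asymp_Pp^{-1/2}\theta^{-p/4}$.

\noindent b) If $p^*(a)\le p\le(2-\delta)L/\log L$, then $\mathcal R\asymp_Pp^{-1/2}(p/L)^{1/\tau}\exp(L/\gamma)$.

\noindent c) If $p\ge(2+\delta)L/\log L$, then $\mathcal R\convp1$.

\noindent In cases a) and b), $\mathcal R\convp\infty$, and $P(Y_p>\bar q_p(a|\bX)\,|\,\bX)/(1-a)\convp0$ although this ratio has mean one.
\end{thm}

\noindent{\bf Remarks:} 1. The threshold $2L/\log L$ does not depend on the order of the process, its coefficients, or $\tau$. Up to $p^*(a)$, adding lags makes the approximation worse, and at $p^*(a)$ we have $\log\mathcal R\sim\frac12\sqrt{\lambda L}$.

\noindent2. The two thresholds differ because of pooling. High volatility can hide behind a \emph{typical} history only if the innovations are geometrically small, which costs a factor of about $\theta^{p^2/4}$. To produce a large residual after \emph{some} history, innovations of order $p^{-1/2}$ suffice, which costs only about $p^{-p/2}$. The quantile $q_e(a)$ is set by these rare histories and is then applied to all of them.

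\noindent3. Violations of $\bar q_p$ have probability exactly $1-a$. The error therefore does not show in the long-run violation rate, on which the most common backtest is based.

\section{Illustration}
Without its sine terms, the quadratic GARCH design in the Monte Carlo study of MYT has $\alpha=0.01$, $\beta=0.5$, $p=1$ and Student-t innovations with $\nu=3$ or $6$. For $\nu=3$ we have $\kappa>2$ because $\alpha+\beta<1$. For $\nu=6$ we have $E|\eps|^5=32$, so Minkowski's inequality gives $E(\alpha\eps^2+\beta)^{5/2}\le0.54^{5/2}<1$ and $\kappa>5$. In both cases $\kappa+1>\nu$, and one lag already yields the tail index of the innovations. This agrees with the robustness that they report.

More persistent volatility gives a different answer. In the GARCH(1,1) model, $\kappa=4$ exactly when $(\alpha+\beta)^2+(E\eps^4-1)\alpha^2=1$. Take $\alpha=0.1$. With Student-t innovations and $\nu=8$ this gives $\beta\approx0.882$. The conditional tail index is then $5$, $6$, $7$ and $8$ for $p=1,2,3,4$, and the estimator \eqref{new} is consistent in all four cases. With Gaussian innovations it gives $\beta\approx0.890$. For one lag, $\tilde k\convp-1/5$ and the ratio of CES to CVaR tends to $1.25$, whereas under full information this ratio tends to one.

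Theorems \ref{t4} and \ref{t5} are limit statements in $L$, which grows slowly. At $a=0.999$ and $\theta=0.89$, the leading terms $2\sqrt{L/\lambda}\approx15$ and $2L/\log L\approx7$ are not yet in their asymptotic order. They should not be used as numerical rules at such levels.

\section{Summary and conclusion}
For GARCH returns, each conditioning lag adds one to the tail index until the index of the innovations is reached. Up to that point, extreme CVaR is governed by the density of the lags, and it can be estimated without a variance function. With Weibull-type innovations the omitted past ceases to matter after about $2\sqrt{L/\lambda}$ lags, but a method that pools standardized residuals needs about $2L/\log L$.

Some questions remain. Theorem \ref{t2} gives probability limits only, and a limiting distribution for \eqref{new} would require a second order version of Theorem \ref{t1}. Theorems \ref{t3}--\ref{t5} concern population quantities and leave out the sampling error of a first stage of growing dimension. We also have not determined the thresholds when the weights $c_i$ decay hyperbolically.

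\section*{Appendix - Proofs}
The letter $C$ denotes positive constants that may change between occurrences. Except in the proofs of Theorems \ref{t1} and \ref{t2}, where $p$ is fixed, they do not depend on $p$, $a$, $\bx$ or $w$. Under both $P$ and $P_\bx$, the innovation $\eps$ has distribution $F$ and is independent of the $S_j$.

Since $D_j$ is a weighted average of the ratios $c_{i+j}/(c\theta^{i+j})$, we have $|\log D_j|\le C\varrho^j$. Therefore, uniformly in $0\le j\le p$,
\begin{equation}\label{prod}
S_j\asymp\theta^{j-p}S_p,\qquad \prod_{j<p}S_j^{-1/2}\asymp\theta^{p(p+1)/4}S_p^{-p/2}.
\end{equation}
Because $\kappa>2$, the means $EU^2$ and $EY_0^2$ are finite. The nonnegative variables $\sigma_p^2-v_p(\bX)$ and $h_p(\bX)-v_p(\bX)$ both have mean $ES_p=O(\theta^p)$, and $v_p\ge\omega$. Hence
\begin{equation}\label{filter}
\sigma_p^2/v_p(\bX)\convp1\quad\mbox{and}\quad h_p(\bX)/v_p(\bX)\convp1\quad\mbox{as }p\to\infty .
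\end{equation}

\begin{lem}\label{l1}
Assume A1 and A2, and let $V=(S_p/v_p(\bX))^{1/2}$. For all $p\ge1$, $\bx$ and $w>0$:

\noindent a) $E(\Lambda(\bx)\chi\{S_p>w^2\})$ is at most $\Theta_p(C/w)^\gamma$, and it is at least $\Theta_p(Cw)^{-\gamma}$ if $w^2\ge v_p(\bx)$;

\noindent b) $v_p(\bx)\le h_p(\bx)\le Cv_p(\bx)$;

\noindent c) $P(V>w)$ is at most $(C/(w\sqrt p))^\gamma$, and it is at least $(Cw\sqrt p)^{-\gamma}$ if $w\ge1$.
\end{lem}

\begin{proof}
a) By A2, $P(S_p>w^2)\le C\theta^{p\kappa/2}w^{-\kappa}$ for all $w>0$, and the two sides have the same order for $w^2\ge\omega$. Since $f$ is bounded, \eqref{prod} gives $\Lambda(\bx)\le C^p\theta^{p(p+1)/4}S_p^{-p/2}$. The upper bound follows.

For the lower bound, $c_i\asymp\theta^i$ implies $v_j(\bx)+x_j^2\le C\theta^{j-p}v_p(\bx)$ for $j<p$. On $\{S_p\ge v_p(\bx)\}$ this is at most $CS_j$. As $f$ is bounded below on compact sets, the $j$-th factor of $\Lambda(\bx)$ is then at least $S_j^{-1/2}/C$, so that $\Lambda(\bx)\ge C^{-p}\theta^{p(p+1)/4}S_p^{-p/2}$. For a large fixed $M$ we have $P(w^2<S_p\le Mw^2)\ge\theta^{p\kappa/2}w^{-\kappa}/C$ whenever $w^2\ge\omega$. Restricting the expectation to this event gives the bound.

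b) By a), $P_\bx(S_p>w^2)\le E(\Lambda\chi\{S_p>w^2\})/E(\Lambda\chi\{S_p>v_p\})\le(Cv_p^{1/2}/w)^\gamma$. Integration gives $E_\bx S_p\le C^2v_p\gamma/(\gamma-2)$, and $\gamma>3$.

c) We have $P(V>w)=\int E(\Lambda(\bx)\chi\{S_p>w^2v_p(\bx)\})\,d\bx$. Apply a) together with
\begin{equation}\label{int}
\int v_p^{-\gamma/2}d\bx=\omega^{-\kappa/2}\,\frac{\pi^{p/2}\,\Gamma(\kappa/2)}{\Gamma(\gamma/2)}\prod_{i=1}^pc_i^{-1/2}.
\end{equation}
The terms of order $p^2$ in the exponent of $\theta$ cancel, so $(\Theta_p\prod_{i\le p}c_i^{-1/2})^{1/\gamma}\asymp1$. By Stirling's formula, $\Gamma(\gamma/2)^{1/\gamma}\asymp\sqrt p$.
\end{proof}

\begin{proof}[\bf Theorem \ref{t1}. \rm\it Proof]
Fix $\bx$. As $S_p\to\infty$ all the $S_j$ diverge, by \eqref{prod}. Hence $\Lambda(\bx)=(1+o(1))f(0)^p\prod_{j<p}S_j^{-1/2}$ uniformly on $\{S_p>w^2\}$ as $w\to\infty$.

By A2, given $U>u$, the pair $(U/u,(D_j)_{j\le p})$ converges in distribution to a Pareto variable of index $\kappa$ and an independent copy of $(\Delta_j)_{j\le p}$. The $D_j$ are bounded away from zero and infinity. Taking $u$ to be a small multiple of $w$, we obtain
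\begin{align*}
E\Big(\prod_{j<p}S_j^{-1/2}\chi\{S_p>w^2\}\Big)
&=\theta^{-p(p-1)/4}E\Big(U^{-p}\prod_{j<p}D_j^{-1/2}\,\chi\{U>w(\theta^pD_p)^{-1/2}\}\Big)\\
&\sim\frac\kappa\gamma\,c_U\,\theta^{p\gamma/2-p(p-1)/4}E\Big(\Delta_p^{\gamma/2}\prod_{j<p}\Delta_j^{-1/2}\Big)w^{-\gamma}.
\end{align*}
The power of $\theta$ equals $\Theta_p$. Since $\sigma_p^2(\bx)-S_p$ is constant,
\begin{equation}\label{vol}
f_p(\bx)\,P_\bx(\sigma_p(\bx)>w)\sim K_pw^{-\gamma}.
\end{equation}

Next, let $W_B=\chi\{\bX\in B\}\sigma_p/h_p^{1/2}(\bX)$. If $w^2\ge2$, then $\sigma_p^2(\bx)>w^2h_p(\bx)$ implies $S_p>w^2v_p(\bx)/2$. By Lemma \ref{l1} a), $w^\gamma f_p(\bx)P_\bx(\sigma_p^2(\bx)>w^2h_p(\bx))\le Cv_p^{-\gamma/2}(\bx)$, which is integrable by \eqref{int}. Dominated convergence and \eqref{vol} give
\begin{equation}\label{volB}
P(W_B>w)\sim K_pw^{-\gamma}\int_Bh_p^{-\gamma/2}d\bx .
\end{equation}
If $B$ is bounded, the same argument applies with the constant $\sup_Bv_p$ in place of $h_p$.

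It remains to multiply by $\eps$. Breiman's (1965) lemma states that $P(Z_1Z_2>y)\sim EZ_2^r\,P(Z_1>y)$ for independent $Z_1,Z_2\ge0$, if the tail of $Z_1$ is regularly varying with index $-r$ and $Z_2$ has a finite moment of order greater than $r$. Let $W\ge0$ be independent of $\eps$ with $P(W>w)\sim Kw^{-\gamma}$. The lemma gives $P(W\eps>y)\sim K\mu_\gamma^\gamma y^{-\gamma}$ if $\gamma<\nu$, and $P(W\eps>y)\sim c_FEW^\nu\,y^{-\nu}$ if $\gamma>\nu$.

If $\gamma=\nu$, write $P(W\eps>y)=E\bar F(y/W)$. For fixed $M$, the event $\{W>y/M\}$ contributes $O(y^{-\nu})$. The remainder is $c_Fy^{-\nu}E(W^\nu\chi\{W\le y/M\})\sim\nu c_FKy^{-\nu}\log y$, up to a factor that tends to one as $M\to\infty$. Applying these three formulas to \eqref{vol} and \eqref{volB} proves the theorem.
\end{proof}

The next lemma is of a standard type. We include it for completeness.

\begin{lem}\label{l2}
Let $\{\xi_t\}$ be stationary and strong mixing at a geometric rate, with a right tail that is regularly varying with index $-\zeta<-1$. Let $N$ be as in Theorem \ref{t2} and let $P(\xi_t>u_n)\sim N/n$. Suppose that $\max_{t\le n}|\hat\xi_t-\xi_t|/(1+|\xi_t|)\convp0$. Then, with probability approaching one, $\{\hat\xi_t\}$ has a tail fit such that $(\tilde q/u_n,\tilde\sigma/\tilde q,\tilde k)\convp(1,1/\zeta,-1/\zeta)$.
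\end{lem}

\begin{proof}
For $s>0$, the mean of $N^{-1}\sum_t\chi\{\xi_t>su_n\}$ tends to $s^{-\zeta}$. Its variance is at most $CnN^{-2}\sum_{l\ge0}\min\{N/n,\varrho_1^l\}=O(N^{-1}\log n)$, for some $\varrho_1<1$. It therefore converges in probability to $s^{-\zeta}$. By monotonicity in $s$, the same holds with $\hat\xi_t$ in place of $\xi_t$.

It follows that $\tilde q/u_n\convp1$, and that the empirical distribution of the $N$ largest ratios $\hat\xi_t/\tilde q$ converges weakly, in probability, to the Pareto distribution with index $\zeta$. Its mean is $O_P(1)$, because $E(\xi_t\chi\{\xi_t>u_n/2\})=O(u_nN/n)$. Hence its integrals of continuous functions of logarithmic growth converge.

The GPD log-density and its gradient in the parameters have such growth, uniformly on a small closed neighborhood of $(1/\zeta,-1/\zeta)$. The average log-likelihood of the excesses divided by $\tilde q$ thus converges uniformly on this neighborhood. The limit distribution of the scaled excesses is the GPD with parameters $(1/\zeta,-1/\zeta)$, so the limit function is uniquely maximized at that point. The maximizer over the neighborhood is therefore consistent, and it is interior with probability approaching one.
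\end{proof}

\begin{proof}[\bf Theorem \ref{t2}. \rm\it Proof]
a) Apply Lemma \ref{l2} to $\xi_t=\chi\{\bX_t\in\cG\}Y_t/h_p^{1/2}(\bX_t)$ and the estimated residuals. Its conditions hold by \eqref{res} and $h_p\ge\omega$. Since $n_\cG/n\convp P(\bX\in\cG)$, we get
$$
\hat q(a)=(1+o_P(1))\,u_n\left(\frac{n(1-a)P(\bX\in\cG)}N\right)^{-1/\zeta}=(1+o_P(1))\,y_n,
$$
where $y_n$ solves $P(e>y_n|\bX\in\cG)=1-a$. By Theorem \ref{t1},
$$
\frac{P(e>y|\bX\in\cG)}{P(Y_p>y|\bX=\bx)}\to R^\zeta(\bx)\,h_p^{-\zeta/2}(\bx).
$$
Regular variation then gives $h_p^{1/2}(\bx)y_n/q_p(a|\bx)\to R(\bx)$. The claim for CES follows because $1/(1+\tilde k)$ and $E_p(a|\bx)/q_p(a|\bx)$ both tend to $\zeta/(\zeta-1)$.

b) Take $\xi_t=\hat\xi_t=\chi\{\bX_t\in\cG\}Y_t$. Here $Af_p$ is constant, so Theorem \ref{t1} gives $P(\xi_t>y)\sim|\cG|f_p(\bx)P(Y_p>y|\bX=\bx)$. Putting $y=q_p(a|\bx)$ yields $q_p(a|\bx)\sim u_n(n(1-a)|\cG|f_p(\bx)/N)^{-1/\zeta}$. Now apply Lemma \ref{l2}.

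c) Fix $x_0,\dots,x_{p-2}$ and let $z=x_{p-1}$ vary. By Fubini's theorem it suffices to show that $R$ cannot be constant on a set of $z$ of positive measure. Suppose that it is. Let $E'$ be the expectation weighted by the first $p-1$ factors of $\Lambda$; this weight is positive and bounded. Put $s=\sigma_{p-1}^2(\bx)\ge\omega$ and write $\sigma_p^2(\bx)=c_1z^2+s'$. Neither $s$ nor $s'$ depends on $z$, and $0<s'\le Cs$. Note that if $\gamma\le\nu$, then $R^\gamma$ is proportional to $f_ph_p^{\gamma/2}$.

\emph{Gaussian innovations.} Put $u=z^2/2$, $g(u)=E'(s^{-1/2}\exp(-u/s))$ and $G(u)=E'(s's^{-1/2}\exp(-u/s))$. Then $f_p\propto g$ and $h_p=2c_1u+G/g$. Both $g$ and $G$ are positive and real analytic on $\mathbb R$. By analytic continuation, $2c_1u+G/g=C_1g^{-2/\gamma}>0$ for all real $u$, with a constant $C_1$. For $u<0$ the weight $\exp(-u/s)$ decreases in $s$, so $G(u)/g(u)\le CE's^{1/2}/E's^{-1/2}$. Letting $u\to-\infty$ gives a contradiction.

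\emph{Student-t innovations, $\nu\ge\gamma$.} Put $u=z^2/(\nu-2)$,
$$
g(u)=E'\big(s^{\nu/2}(s+u)^{-(\nu+1)/2}\big),\qquad G(u)=E'\big(s^{\nu/2}(s+u)^{-(\nu-1)/2}\big).
$$
Then $f_p\propto g$ and $G'=-(\nu-1)g/2$. Since $s'=\alpha_0+\beta s$, we have $h_pg=(\alpha_0+bu)g+\beta G$ with $b=\alpha(\nu-2)-\beta$.

A long run of small innovations makes $U$ arbitrarily small, so the essential infimum of $s$ is $s_*=v_{p-1}(\bx)$. Thus $g$ and $G$ are analytic on $(-s_*,\infty)$. The Taylor series of $g(-u)$ at zero has positive coefficients and radius of convergence $s_*$. By Pringsheim's theorem, $g$ has no analytic continuation to a neighborhood of $-s_*$. On the other hand, $U^2\ge c\,\omega\sum_{i\le k}\theta^i\eps_{-i}^2$ gives $P(U\le\eta)=O(\eta^k)$ for every $k$. Hence $g$ and $g'$ have finite nonzero limits at $-s_*$.

Our supposition implies $(\alpha_0+bu)g+\beta G=C_1g^{1-2/\gamma}$ on $(-s_*,\infty)$. Differentiating,
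$$
(\alpha_0+bu-C_2g^{-2/\gamma})\,g'=b'g,\qquad C_2=C_1(1-2/\gamma)>0,\quad b'=\beta(\nu-1)/2-b.
$$
If $b'=0$, then $g=((\alpha_0+bu)/C_2)^{-\gamma/2}$, which is analytic at $-s_*$ because its limit there is finite. If $b'\ne0$, the factor in parentheses has a nonzero limit at $-s_*$. Then $g$ solves an equation $g'=\Phi(u,g)$ with $\Phi$ analytic near $(-s_*,g(-s_*))$, and it extends analytically by Cauchy's existence and uniqueness theorem. Both cases are contradictions.

\emph{Student-t innovations, $\nu\le\gamma-1$.} Keep the same $u$. Now $R^{-\nu}$ is proportional to $J(u)=E_\bx\sigma_p^\nu(\bx)/h_p^{\nu/2}(\bx)$. This function is real analytic for $u>0$, and $J>1$ by Jensen's inequality. It suffices to show that $J(u)\to1$ as $u\to\infty$. This holds if
$$
E_\bx(s/u)^{\nu/2}=\frac{E'\big(s^{\nu/2}(s/u)^{\nu/2}(1+s/u)^{-(\nu+1)/2}\big)}{E'\big(s^{\nu/2}(1+s/u)^{-(\nu+1)/2}\big)}\to0 .
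$$
By \eqref{vol} with $p-1$ lags (or by A2 if $p=1$), $E'\chi\{s>w^2\}\asymp w^{1-\gamma}$ for large $w$. The numerator is at most $E'(s^{\nu/2}\min\{(s/u)^{\nu/2},(s/u)^{-1/2}\})$, and the denominator increases to $E's^{\nu/2}$. If $\nu<\gamma-1$, the numerator tends to zero by dominated convergence. If $\nu=\gamma-1$, summing over dyadic ranges of $s/u$ shows that the numerator is bounded, while the denominator diverges.
\end{proof}

\begin{proof}[\bf Theorem \ref{t3}. \rm\it Proof]
Under FR, $\bar F(y/w)/\bar F(y)\le Cw^\nu$ for $y\ge1$. As $y\to\infty$, this ratio equals $(1+o(1))w^\nu$ uniformly in $0<w\le2$. Suppose that $W>0$ is independent of $\eps$ and $E|W-1|^\nu\to0$. Then $P(W\eps>y)/\bar F(y)\to1$ along every sequence $y\to\infty$, so the $a$-quantile of $W\eps$ is asymptotic to $q(a)$.

Lemma \ref{l1} c) gives $EV^\nu\to0$, and hence $E(V^\nu|\bX)\convp0$. Apply the preceding observation, conditionally on $\bX$, to $W=(1+V^2)^{1/2}$. This gives $q_p(a|\bX)/(v_p^{1/2}(\bX)q(a))\convp1$. Apply it unconditionally to $W=\sigma_p/h_p^{1/2}(\bX)$, which is at most $1+V$ and tends to one in probability. This gives $q_e(a)\sim q(a)$. Both claims now follow from \eqref{filter}.
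\end{proof}

From here on we assume WB. Integrating the bounds $\exp(-(c_+\pm\eta)z^\tau)$ on $f(z)$, valid for large $z$, gives
\begin{equation}\label{wb}
-\log\bar F(y)\sim c_+y^\tau,\qquad q(a)\sim(L/c_+)^{1/\tau},\qquad \mu_r\asymp r^{1/\tau}\quad(r\ge1).
\end{equation}
Since $E(\eps^r\chi\{\eps>y\})\le(\mu_{2r}^2/y)^r$, there is a constant $C_0$ such that
\begin{equation}\label{trunc}
E(\eps^r\chi\{0<\eps\le y\})\ge\mu_r^r/2\qquad\mbox{for }r\ge1,\ y\ge C_0\mu_r .
\end{equation}
The next lemma sharpens Lemma \ref{l1} a) for typical histories. We write $P_\bX$ for $P_\bx$ evaluated at $\bx=\bX$.

\begin{lem}\label{l3}
Assume A1, A2 and WB, and let $b_p=f(0)e^H\theta^{(\gamma+1)/4}$. For each $\eta\in(0,1)$, with probability approaching one as $p\to\infty$,
$$
((1-\eta)b_p/w)^\gamma\le P_\bX(S_p>w^2)\le((1+\eta)b_p/w)^\gamma\qquad\mbox{for all }w\ge\eta .
$$
\end{lem}

\begin{proof}
We first show that $p^{-1}\log f_p(\bX)\convp-H$. This is an instance of the Shannon--McMillan--Breiman theorem (Barron 1985), and here it has a short proof. We have $\Lambda(\bX)=\prod_{j<p}\sigma_j^{-1}f(\eps_j)$, so $p^{-1}\log\Lambda(\bX)\to-H$ by the ergodic theorem. Since $E(f_p(\bX)/\Lambda(\bX))=1$, Markov's inequality gives $p^{-1}\log f_p(\bX)\le-H+o_P(1)$.

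For the reverse bound, choose $u_0$ with $P(U\le u_0)\ge1/2$. Then
$$
f_p(\bX)\ge\frac12\prod_{j<p}\ \inf\left\{\sigma^{-1}f(Y_j/\sigma):\ \sigma>0,\ 0\le\sigma^2-v_j(\bX)\le C\theta^ju_0^2\right\}.
$$
Each factor is positive and does not depend on $p$. In the $j$-th infimum, $|\sigma_j^2/\sigma^2-1|\le C\theta^j(U^2+u_0^2)$. Hence, for any $\delta\in(0,1)$ and all but finitely many $j$, the logarithm of the $j$-th factor is at least $-\log\sigma_j+\inf_{|t-1|\le\delta}\log(tf(t\eps_j))$. Under WB the last term is integrable, and its mean tends to $E\log f(\eps)$ as $\delta\to0$. The ergodic theorem gives $\liminf p^{-1}\log f_p(\bX)\ge-H$ almost surely.

We turn to the numerator in Bayes' rule. Let $B_M$ be the set of $\bx$ with $v_j(\bx)+x_j^2\le M\theta^{-(p-j)/2}$ for all $j<p$. By Markov's inequality, $P(\bX\notin B_M)\le C/M$. If $\bx\in B_M$ and $S_p\ge\eta^2$, then \eqref{prod} gives $(v_j(\bx)+x_j^2)/S_j\le M'\theta^{(p-j)/2}$ with $M'=CM/\eta^2$. Put $\psi(u)=u+\sup_{z^2\le u}|\log(f(z)/f(0))|$. Then
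$$
\Big|\log\Lambda(\bx)-\sum_{j<p}\log\big(f(0)S_j^{-1/2}\big)\Big|\le\sum_{k=1}^p\psi(M'\theta^{k/2})=o(p),
$$
because $\psi$ is finite and $\psi(u)\to0$ as $u\to0$.

As $p\to\infty$, $D_p\to1$ uniformly, so $P(S_p>w^2)\sim c_U\theta^{p\kappa/2}w^{-\kappa}$ uniformly in $w\ge\eta$. Thus $E(S_p^{-p/2}\chi\{S_p>w^2\})$ is at most $C\theta^{p\kappa/2}w^{-\gamma}$. Restricting to $S_p\le(1+\delta)^2w^2$ shows that, for each $\delta>0$ and large $p$, it is at least a positive constant times $(1+\delta)^{-p}\theta^{p\kappa/2}w^{-\gamma}$. Together with \eqref{prod}, this yields
$$
E(\Lambda(\bx)\chi\{S_p>w^2\})=\exp(o(p))\,f(0)^p\,\Theta_p\,w^{-\gamma}
$$
uniformly in $\bx\in B_M$ and $w\ge\eta$. Divide by $f_p(\bX)$, take $\gamma$-th roots and use $p(p+1+2\kappa)=\gamma(\gamma+1)-\kappa(\kappa+1)$. Since $M$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[\bf Theorem \ref{t4}. \rm\it Proof]
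a) Write $v=v_p(\bX)$, $Q=Q_p(a)=b_p\mu_\gamma\exp(L/\gamma)$, $y^*=\max\{v^{1/2}q(a),Q\}$ and $\bar G(y)=P(Y_p>y|\bX)$. We show that for each $\delta\in(0,1)$,
\begin{equation}\label{claim}
\sup_{t\ge1+\delta}\frac{t^2\,\bar G(ty^*)}{1-a}\convp0\qquad\mbox{and}\qquad P\big(\bar G((1-\delta)y^*)>1-a\big)\to1 .
\end{equation}
These imply $q_p(a|\bX)/y^*\convp1$. For $u=(1+\delta)y^*\ge q_p(a|\bX)$ we have
$$
q_p(a|\bX)\le E_p(a|\bX)\le u+(1-a)^{-1}\int_u^\infty\bar G(y)\,dy ,
$$
so they also imply $E_p(a|\bX)/y^*\convp1$. Part a) then follows from \eqref{filter}.

Fix $M\ge1$, and take $\eta\in(0,\delta)$ so small that $(1+\eta)^2$ and $1+\eta/\sqrt\omega$ are less than $1+\delta$. Since $v$ is bounded in probability, it suffices to work on the event that $v\le M$ and the bounds of Lemma \ref{l3} hold. For $y=ty^*$ with $t\ge1+\delta$, we split $\bar G(y)=P_\bX((v+S_p)^{1/2}\eps>y)$ into three parts, holding $v$ fixed. We show that each is $o(1)\,t^{-2}(1-a)$ uniformly in $t$.

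(i) On $\{S_p\le\eta^2\}$ we have $(v+S_p)^{1/2}\le(1+\eta/\sqrt\omega)v^{1/2}$. Put $t'=t/(1+\eta/\sqrt\omega)$, which is bounded below by a constant greater than one. By \eqref{wb}, this part is at most $\bar F(t'q(a))=\exp(-(1+o(1))(t')^\tau L)$, which is of the required order.

(ii) On $\{S_p>M/\eta^2\}$ we have $(v+S_p)^{1/2}\le(1+\eta)S_p^{1/2}$. Condition on $\eps>0$ and apply Lemma \ref{l3} with $w=\max\{\eta,y/((1+\eta)\eps)\}$. This part is at most
$$
\big((1+\eta)^2b_p\mu_\gamma/y\big)^\gamma\le\big((1+\eta)^2/t\big)^\gamma(1-a),
$$
which suffices because $\gamma\to\infty$.

(iii) The remaining part is at most $(2b_p/\eta)^\gamma\bar F(y/M_1)$, where $M_1^2=M+M/\eta^2$. If $p\ge L^{2/3}$, the first factor is eventually at most $\exp(-p^2/C)=o(1-a)$, and the second is at most $t^{-2}$ by Chebyshev's inequality. If $p<L^{2/3}$, then $y\ge\sqrt\omega\,q(a)$ gives $\gamma\le Cy^{2\tau/3}$, and so $\bar F(y/M_1)\le y^{-\gamma}$ eventually. The part is then at most $(2/(\eta\mu_\gamma t))^\gamma(1-a)$, and $\mu_\gamma\to\infty$. This proves the first claim in \eqref{claim}.

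For the second claim, let $y=(1-\delta)y^*$. If $y^*=v^{1/2}q(a)$, then $\bar G(y)\ge\bar F((1-\delta)q(a))>1-a$. Otherwise $y^*=Q\ge\sqrt\omega\,q(a)$. Since $\log Q=L/\gamma-\lambda\gamma/4+O(\log\gamma)$, this forces $\gamma=O(\sqrt L)$. Hence $\mu_\gamma=o(y)$ by \eqref{wb}. Lemma \ref{l3} and \eqref{trunc} now give, for large $p$,
$$
\bar G(y)\ge E\Big(\big((1-\eta)b_p\eps/y\big)^\gamma\chi\{0<\eps\le y\}\Big)\ge\frac12\Big(\frac{1-\eta}{1-\delta}\Big)^\gamma(1-a)>1-a .
$$

b) By \eqref{wb}, $\log(Q/q(a))=\phi(\gamma)+O(1)$, where
$$
\phi(\gamma)=\frac L\gamma-\frac{\lambda\gamma}4+\frac1\tau\log\frac\gamma L .
$$
If $\gamma=2\sqrt{L/\lambda}+d$ with $d=O(\log L)$, then $\phi(\gamma)=-\lambda d/2-(2\tau)^{-1}\log L+O(1)$. Hence $\phi(p^*(a)+\kappa)=O(1)$. Also, $\phi'(\gamma)\le-\lambda/8$ for $\gamma\ge8/(\tau\lambda)$. It follows that
\begin{equation}\label{cut}
\log\frac Q{q(a)}\ \begin{cases}\le C-\lambda(p-p^*(a))/8&\mbox{if }p\ge p^*(a),\\ \ge-C+\lambda(p^*(a)-p)/8&\mbox{if }p\le p^*(a).\end{cases}
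\end{equation}
Since $\sigma_p\ge\sqrt\omega$ and $\sigma_p=O_P(1)$, both statements follow from a).
\end{proof}

\begin{proof}[\bf Theorem \ref{t5}. \rm\it Proof]
Let $r=\min\{\gamma,L\}$ and $T=p^{-1/2}\mu_r\exp(L/r)$. By \eqref{wb}, $T/q(a)\asymp p^{-1/2}$ if $\gamma>L$. If $\gamma\le L$ and $u=L/\gamma$, then
\begin{equation}\label{T}
T/q(a)\asymp p^{-1/2}(p/L)^{1/\tau}\exp(L/\gamma)\asymp L^{-1/2}u^{1/2-1/\tau}\exp(u).
\end{equation}
In cases a) and b) we have $\liminf u/\log L>1/2$, so $T/q(a)\to\infty$. In case c) we have $\limsup u/\log L<1/2$, so $T/q(a)\to0$.

We first bound $q_e(a)$ from above. Because probabilities are at most one, the upper bound in Lemma \ref{l1} c) remains valid with the exponent $r\le\gamma$. Conditioning on $\eps$ gives $P(V\eps>y)\le(C\mu_r/(y\sqrt p))^r$. At $y=2CT$ this is at most $(1-a)/2$. Since $e\le(1+V)\eps_+$,
\begin{equation}\label{up}
q_e(a)\le q\big(1-(1-a)/2\big)+2CT=(1+o(1))q(a)+2CT .
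\end{equation}

a) and b) Here $r=\gamma$ and $\mu_\gamma\le Cq(a)=o(T)$. Let $y=\eta T$ for a fixed $\eta>0$. By the lower bound in Lemma \ref{l1} c) and by \eqref{trunc},
$$
P(V\eps>y)\ge E\Big(\big(\eps/(Cy\sqrt p)\big)^\gamma\chi\{0<\eps\le y\}\Big)\ge\tfrac12(C\eta)^{-\gamma}(1-a).
$$
This exceeds $1-a$ if $\eta$ is small. By Lemma \ref{l1} b), $e\ge V\eps/C$ when $\eps>0$. Together with \eqref{up}, this gives $q_e(a)\asymp T$, and so $\bar q_p(a|\bX)\asymp_PT$.

In case a), Theorem \ref{t4} a) and \eqref{cut} give $q_p(a|\bX)\asymp_PQ$, and $T/Q\asymp p^{-1/2}\theta^{-p/4}$. In case b) they give $q_p(a|\bX)\asymp_Pq(a)$, and \eqref{T} applies. In both cases $\mathcal R\convp\infty$. Hence $\bar q_p(a|\bX)\ge2y^*$ with probability approaching one, and \eqref{claim} shows that the conditional violation probability is $o_P(1-a)$. Its mean is $P(e>q_e(a))=1-a$.

c) By \eqref{up}, $\limsup q_e(a)/q(a)\le1$. By \eqref{filter}, for each $\eta\in(0,1)$ and large $p$ we have $P(e>y)\ge\frac12\bar F(y/(1-\eta))$ for all $y>0$. Thus $q_e(a)\ge(1-\eta)q(1-2(1-a))\sim(1-\eta)q(a)$. It follows that $q_e(a)\sim q(a)$ and $\bar q_p(a|\bX)/(\sigma_pq(a))\convp1$. Since $p-p^*(a)\to\infty$, Theorem \ref{t4} b) completes the proof.
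\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barron, A. R., 1985. The strong ergodic theorem for densities: generalized Shannon--McMillan--Breiman theorem. Annals of Probability 13, 1292--1303.
\item Basrak, B., Davis, R. A., Mikosch, T., 2002. Regular variation of GARCH processes. Stochastic Processes and their Applications 99, 95--115.
\item Bladt, M., Glargaard, L., Henningsen, T., 2025. Conditional extreme value estimation for dependent time series. arXiv:2503.22366.
\item Bobbia, B., Dombry, C., Varron, D., 2020. Extreme quantile regression in a proportional tail framework. arXiv:2002.01740.
\item Boman, J., Lindskog, F., 2009. Support theorems for the Radon transform and Cram\'er--Wold theorems. Journal of Theoretical Probability 22, 683--710.
\item Breiman, L., 1965. On some limit theorems similar to the arc-sin law. Theory of Probability and its Applications 10, 323--331.
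\item Daouia, A., Stupfler, G., Usseglio-Carleve, A., 2023. Inference for extremal regression with dependent heavy-tailed data. Annals of Statistics 51, 2040--2066.
\item Ehlert, A., Fiebig, U.-R., Jan{\ss}en, A., Schlather, M., 2015. Joint extremal behavior of hidden and observable time series with applications to GARCH processes. Extremes 18, 109--140.
\item Einmahl, J. H. J., de Haan, L., Zhou, C., 2016. Statistics of heteroscedastic extremes. Journal of the Royal Statistical Society B 78, 31--51.
\item Girard, S., Stupfler, G., Usseglio-Carleve, A., 2021. Extreme conditional expectile estimation in heavy-tailed heteroscedastic regression models. Annals of Statistics 49, 3358--3382.
\item Goldie, C. M., 1991. Implicit renewal theory and tails of solutions of random equations. Annals of Applied Probability 1, 126--166.
\item Hill, J. B., 2015. Tail index estimation for a filtered dependent time series. Statistica Sinica 25, 609--629.
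\item Jalal, A., Rockinger, M., 2008. Predicting tail-related risk measures: the consequences of using GARCH filters for non-GARCH data. Journal of Empirical Finance 15, 868--877.
\item Kesten, H., 1973. Random difference equations and renewal theory for products of random matrices. Acta Mathematica 131, 207--248.
\item Laurini, F., Fearnhead, P., Tawn, J. A., 2019. Evaluation of extremal properties of GARCH(p,q) processes. arXiv:1908.06835.
\item Martins-Filho, C., Yao, F., Torero, M., 2018. Nonparametric estimation of conditional value-at-risk and expected shortfall based on extreme value theory. Econometric Theory 34, 23--67. arXiv:1612.08099.
\item McNeil, A. J., Frey, R., 2000. Estimation of tail-related risk measures for heteroscedastic financial time series: an extreme value approach. Journal of Empirical Finance 7, 271--300.
\item Mikosch, T., St\u aric\u a, C., 2000. Limit theory for the sample autocorrelations and extremes of a GARCH(1,1) process. Annals of Statistics 28, 1427--1451.
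\item Spanos, A., 1994. On modeling heteroskedasticity: the Student's t and elliptical linear regression models. Econometric Theory 10, 286--315.
\item Sun, P., Zhou, C., 2014. Diagnosing the distribution of GARCH innovations. Journal of Empirical Finance 29, 287--303.
\end{list}
\end{document}
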